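\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\NE}{\mathit{NE}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\title{Asymptotically Tight Price of Anarchy for Routing Electric Vehicles with Linear Latency and Quadratic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electric vehicles (EVs) that choose their own routes, charging stations and energy trades couple the road network to the power grid. For a game model of this coupling with linear latency and quadratic pricing, Etesami, Saad, Mandayam and Poor bounded the price of anarchy (PoA) of pure equilibria by $3+12B^2+4.5G$, provided that the optimal cost is at least one unit per EV. Here $B$ is the largest battery capacity and $G$ is the sum of the squared ground loads divided by the number $n$ of EVs. In this paper, under the same assumptions, the bound is reduced to $\Lambda(G)+\frac{10}{3}B^2+O(\ln(1+B^2))$ for an explicit function $\Lambda(G)\le\min\{\frac52+\frac{15}{11}G,\frac{11}{4}+\frac54G\}$. It is shown that $\Lambda(G)$ is the exact worst-case PoA in the limit $B\to0$, for every $G$, and that the coefficient $\frac{10}{3}$ in this bound cannot be lowered. If every EV pays at least one unit in every action profile, the worst-case PoA is shown to be $\Theta(1+B^2+(1+B)\sqrt G)$. Finally, on a fixed network with bounded $G$ and battery limits in a fixed positive range, the PoA is $1+O(1/n)$.
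\end{abstract}

\section{Introduction}

An electric vehicle (EV) is both a user of the roads and a mobile battery. With suitable prices, EVs can be drawn to buy energy where the grid has a surplus and to sell it where there is a shortage. The same prices, however, change where the vehicles drive and how long they queue. Since each owner decides selfishly, a grid operator needs to know how far the resulting total cost can be from that of a central plan. The worst ratio of the two is the \emph{price of anarchy} (PoA) \cite{KP}.

Etesami, Saad, Mandayam and Poor \cite{ESMP} formulated this problem as a game in which each of $n$ EVs selects a path, a station, and an amount of energy to buy or sell. Their main result \cite[Theorem 2]{ESMP} concerns linear latency and quadratic pricing, and assumes that every EV incurs at least a unit cost. With the constant obtained in its proof, it reads
\begin{equation}\label{eq:old}
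\PoA\le 3+12B^2+4.5\,G,\qquad G:=\frac1n\sum_j g_j^2,
\end{equation}
where $B$ is the largest battery capacity and $g_j$ is the ground load of station $j$. No lower bound is given there, and we know of no later improvement of \eqref{eq:old}. This paper determines how the worst-case PoA grows with $B$ and $G$.

\medskip\noindent{\bf Related Work:} Without the energy terms, the model is an atomic congestion game with affine latencies. The worst-case PoA of such games is $\frac52$, as shown by Christodoulou and Koutsoupias \cite{CK} and by Awerbuch, Azar and Epstein \cite{AAE}. Roughgarden \cite{R} developed their argument into the smoothness framework, and a first-order version for continuous actions appears in \cite{RS}. The bound $\frac52$ does not carry over to the EV game, in which loads have both signs and energy payments can be negative.

For congestion games with polynomial costs on a fixed network, convergence of the PoA to $1$ under growing demand was studied in \cite{CCMS} for nonatomic players and in \cite{WMRX} for atomic players. The efficiency of charging over time has been analyzed in \cite{BLH,PPL}, that of selfish station choice in a fluid model in \cite{PF}, and that of strategic storage in \cite{JNS}. These models do not combine atomic routing with signed energy trades.

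\medskip\noindent{\bf Contributions and Organization:} All our results concern pure equilibria under linear latency and quadratic pricing. The proof of \eqref{eq:old} uses the unit cost assumption only to ensure that the optimal social cost is at least $n$. Under this condition we prove
\[
\PoA\le\Lambda(G)+\tfrac{10}{3}B^2+\min\big\{\tfrac76B^2,\ 1+\tfrac32\ln(B^2+\tfrac32)\big\},
\]
with $\Lambda$ given in \eqref{eq:Lambda}. In particular, $\PoA\le2.75+4.5B^2+1.25G$, which improves every term of \eqref{eq:old}. We then construct networks showing that $\Lambda(G)$ cannot be lowered at any $G$, and that the coefficient $\frac{10}{3}$ accompanying it cannot be lowered either. If the unit cost assumption holds in every action profile, we show that the linear dependence on $G$ drops to $\sqrt G$, and we determine the worst-case PoA up to a constant factor for all $B$ and $G$. Lastly, we give a bound that tends to $1$ as $n$ grows, when the network is fixed and the other parameters stay bounded.

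The delay terms are handled by an inequality of \cite{CK}, and our networks adapt the lower-bound construction of that paper. The main new steps concern the energy terms. They are an equilibrium constraint on the station loads that comes from the logarithmic battery risk, a deviation whose size depends on the residual imbalance of the target station, and station configurations for which these estimates are tight.

Section \ref{sec:model} describes the model. Section \ref{sec:poa} contains the main bound and its tightness. Section \ref{sec:floor} treats the stronger cost assumption, and Section \ref{sec:large} treats fixed networks. Section \ref{sec:conc} concludes. Auxiliary lemmas and the constructions are in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of \cite{ESMP}. A directed graph has a set $\mathcal E$ of roads, and road $e$ has latency $c_e(x)=\alpha_ex+\beta_e$ with $\alpha_e,\beta_e\ge0$. A finite set $\mathcal M$ of stations is located on the roads. Station $j$ has a service rate $\sigma_j\in(0,\infty)$, a ground load $g_j\in\mathbb R$, and the pricing function $f_j(x)=x^2$.

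Each of the $n$ EVs has an origin, a destination, and a battery level $b_i\in[\underline b_i,\bar b_i]$, where $0<\underline b_i<\bar b_i$. An action $\ba_i=(P_i,q_i,l_i)$ of EV $i$ consists of an origin--destination path $P_i$, a station $q_i$ on that path, and a load $l_i\in I_i:=[\underline b_i-b_i,\bar b_i-b_i]$. We write $B:=\max_i\bar b_i$, which is $b_{\max}$ in \cite{ESMP}, and $G:=\|g\|^2/n$. Note that $0\in I_i\subseteq[-B,B]$.

Given a profile $\ba$, let $n_e$ be the number of EVs on road $e$, let $\mathcal Q_j$ be the set of EVs at station $j$, and let $L_j:=\sum_{i\in\mathcal Q_j}l_i$. The cost of EV $i$ is
\begin{equation}\label{eq:cost}
C_i(\ba)=\sum_{e\in P_i}c_e(n_e)+\frac{|\mathcal Q_{q_i}|}{\sigma_{q_i}}+r_i(l_i)+\Big[(L_{q_i}-g_{q_i})^2-(L_{q_i}-l_i-g_{q_i})^2\Big],
\end{equation}
where $r_i(l):=\ln\frac{\bar b_i}{b_i+l}$. The four terms are the road delay, the waiting time, the risk of an empty battery, and the energy payment. The function $r_i$ is nonnegative, decreasing and convex on $I_i$. In terms of the \emph{residual imbalance} $h_j:=g_j-L_j$, the energy payment equals $-l_i^2-2h_{q_i}l_i$.

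We regard the queue at station $j$ as one more resource, with $n_j:=|\mathcal Q_j|$, $\alpha_j:=1/\sigma_j$ and $\beta_j:=0$. Unrestricted sums over $e$ run over $\mathcal E\cup\mathcal M$. With $T:=\sum_en_ec_e(n_e)$ and $R:=\sum_ir_i(l_i)$, the social cost is
\begin{equation}\label{eq:social}
C(\ba):=\sum_iC_i(\ba)=T+R-\sum_il_i^2-2\ip{g-L}{L}.
\end{equation}

\begin{definition}
A profile is a (pure) \emph{Nash equilibrium} (NE) if no EV can reduce its cost by changing only its own action. Let $\OPT:=\min_{\ba}C(\ba)$. When $\OPT>0$, the \emph{PoA} is the supremum of $C(\ba)/\OPT$ over all NE $\ba$.
\end{definition}

A NE always exists \cite[Theorem 1]{ESMP}. Since payments can be negative, a bound on the PoA needs a normalization of the costs. We distinguish two forms of the unit cost assumption:
\begin{itemize}
\item[(A1)] $\OPT\ge n$.
\item[(A2)] $C_i(\ba)\ge1$ for every EV $i$ and every profile $\ba$.
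\end{itemize}
Clearly (A2) implies (A1), and (A1) is the condition used in the proof of \eqref{eq:old}.

In the upper-bound proofs, $\ba$ is an arbitrary NE, $\NE:=C(\ba)$, and $\ba^*$ is an optimal profile. Starred quantities refer to $\ba^*$.

\section{Price of Anarchy and Its Tightness}\label{sec:poa}

The dependence of the PoA on the ground load is described by
\begin{equation}\label{eq:Lambda}
\Lambda(G):=\begin{cases}\dfrac52+\dfrac{15}{11}G&\text{if }G\le\frac{121}{160},\\[2ex]
\dfrac{89+29G+21\sqrt{G^2+2G}}{40}&\text{if }G\ge\frac{121}{160}.\end{cases}
\end{equation}
This function is the value of a one-dimensional problem. With $s:=\sqrt G$ and $\Psi(s,\lambda):=\frac1{20}(4s^2+32s\lambda-11\lambda^2)$, we have
\begin{equation}\label{eq:var}
\Lambda(G)=\tfrac52+\max\big\{\Psi(s,\lambda):\ \lambda\ge0,\ 2\lambda(\lambda-s)\le1\big\}.
\end{equation}
Indeed, the maximum is attained at $\lambda_0:=\min\{\frac{16}{11}s,\frac12(s+\sqrt{s^2+2})\}$, and substituting $\lambda_0$ gives \eqref{eq:Lambda}. Taking $\lambda=s$ in \eqref{eq:var}, dropping the constraint in \eqref{eq:var}, and using $\sqrt{G^2+2G}\le G+1$ in \eqref{eq:Lambda}, respectively, give the three estimates
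\begin{equation}\label{eq:sandwich}
\tfrac52+\tfrac54G\le\Lambda(G)\le\min\big\{\tfrac52+\tfrac{15}{11}G,\ \tfrac{11}4+\tfrac54G\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
For linear latency and quadratic pricing, assume \emph{(A1)}. Then
\[
\PoA\le\Lambda(G)+\tfrac{10}{3}B^2+\min\big\{\tfrac76B^2,\ 1+\tfrac32\ln(B^2+\tfrac32)\big\}.
\]
\end{theorem}

\begin{proof}
Let $y_i\in I_i$ be loads to be chosen later. Applying Lemma \ref{lem:eq}(ii) of the Appendix to the actions $(P_i^*,q_i^*,y_i)$ and summing over $i$, we get
\begin{equation}\label{eq:dev}
\NE\le\sum_en_e^*c_e(n_e+1)+\sum_i\big(y_i^2-2h_{q_i^*}y_i+r_i(y_i)\big).
\end{equation}
For nonnegative integers $x,z$ one has $z(x+1)\le\frac53z^2+\frac13x^2$ \cite{CK}. Hence the first sum is at most $\frac53T^*+\frac13T$. By \eqref{eq:social},
\[
T\le\NE+nB^2+2\ip hL,\qquad T^*\le\OPT-R^*+nB^2+2\ip{g-L^*}{L^*}.
\]
We substitute these bounds in \eqref{eq:dev}, solve for $\NE$, and use $-\frac52R^*\le-\frac32R^*$. This gives
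\begin{equation}\label{eq:master}
\NE\le\tfrac52\OPT+3nB^2+\sum_{j\in\mathcal M}W_j,
\end{equation}
where
\[
W_j:=5L_j^*(g_j-L_j^*)+h_jL_j+\sum_{i\in\mathcal Q_j^*}w_i,\qquad
w_i:=\tfrac32\big(y_i^2-2h_{q_i^*}y_i+r_i(y_i)-r_i(l_i^*)\big).
\]
We estimate $\sum_jW_j$ for two choices of the loads $y_i$.

\medskip\noindent{\bf First choice.} Let $y_i=l_i^*$. Then $\sum_{i\in\mathcal Q_j^*}w_i\le\frac32B^2|\mathcal Q_j^*|-3h_jL_j^*$, so
\begin{align*}
W_j-\tfrac32B^2|\mathcal Q_j^*|&\le(2g_j+3L_j)L_j^*-5(L_j^*)^2+g_jL_j-L_j^2\\
&\le\tfrac1{20}(2g_j+3L_j)^2+g_jL_j-L_j^2=\Psi(g_j,L_j).
\end{align*}
Put $\lambda:=\|L\|/\sqrt n$. The Cauchy--Schwarz inequality gives $\ip gL\le ns\lambda$, and therefore $\sum_j\Psi(g_j,L_j)\le n\Psi(s,\lambda)$. Together with Lemma \ref{lem:eq}(i), it also gives $2n\lambda(\lambda-s)\le2\ip{L-g}{L}\le n$. Thus $\lambda$ is feasible in \eqref{eq:var}, and \eqref{eq:master} yields
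\begin{equation}\label{eq:first}
\NE\le\tfrac52\OPT+n\big(\Lambda(G)-\tfrac52+\tfrac92B^2\big).
\end{equation}

\medskip\noindent{\bf Second choice.} Let $\theta:=1/(B^2+\frac32)\le\frac23$ and $\kappa:=1+\frac32\ln\frac1\theta$. Fix a station $j$ and omit its index. Write $h=\eta+\xi$, where $\eta$ is the point of $[-\frac B3,\frac B3]$ nearest to $h$. We claim that for each $i\in\mathcal Q^*$ there is $y_i\in I_i$ with
\begin{equation}\label{eq:claim}
w_i\le-2\xi l_i^*+\kappa.
\end{equation}
We use that $r_i(tl)\le r_i(l)+\ln\frac1t$ for $l\in I_i$ and $t\in(0,1]$, which holds because $b_i+tl\ge t(b_i+l)$.

\smallskip\noindent{\bf Case I:} $\xi l_i^*>0$. Take $y_i=\frac23l_i^*$. Here $\eta l_i^*=\frac B3|l_i^*|\ge\frac13(l_i^*)^2$, so
\[
w_i\le\tfrac23(l_i^*)^2-2hl_i^*+\tfrac32\ln\tfrac32\le-2\xi l_i^*+\kappa.
\]

\noindent{\bf Case II:} $\xi l_i^*\le0$ and $l_i^*\le0$. Take $y_i=0$. Since $r_i$ is decreasing, $w_i\le0\le-2\xi l_i^*$.

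\smallskip\noindent{\bf Case III:} $\xi l_i^*\le0$ and $l_i^*>0$. Take $y_i=\theta l_i^*$. Since $|\eta l_i^*|\le B^2/3$,
\[
w_i\le\tfrac32\theta^2B^2+\theta B^2-3\theta\xi l_i^*+\tfrac32\ln\tfrac1\theta.
\]
As $\theta B^2=1-\frac32\theta$, the first two terms add up to $1-\frac94\theta^2\le1$. Moreover $-3\theta\xi l_i^*\le-2\xi l_i^*$. This proves \eqref{eq:claim}.

\smallskip
Now let $\delta:=L^*-g/2$. Then $5L^*(g-L^*)=\frac54g^2-5\delta^2$ and $L-2L^*=-h-2\delta$. Using \eqref{eq:claim}, $\xi h\ge\xi^2$ and $|L|\le B|\mathcal Q|$, we obtain
\begin{align*}
W&\le\tfrac54g^2-5\delta^2+\eta L+\xi(L-2L^*)+\kappa|\mathcal Q^*|\\
&\le\tfrac54g^2-4\delta^2-(\xi+\delta)^2+\tfrac13B^2|\mathcal Q|+\kappa|\mathcal Q^*|.
\end{align*}
We drop the two nonpositive terms, sum over the stations, and use \eqref{eq:master} and $\frac54G\le\Lambda(G)-\frac52$. This gives
\begin{equation}\label{eq:second}
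\NE\le\tfrac52\OPT+n\big(\Lambda(G)-\tfrac52+\tfrac{10}3B^2+\kappa\big).
\end{equation}
The coefficients of $n$ in \eqref{eq:first} and \eqref{eq:second} are nonnegative, so dividing by $\OPT\ge n$ completes the proof.
\end{proof}

The first choice of deviation is tight for small batteries and the second for large ones, in the following sense.

\begin{theorem}\label{thm:lower}
For linear latency and quadratic pricing, the following hold.
\begin{itemize}
\item[(i)] For every $G\ge0$ and $\epsilon>0$, there is an instance with this value of $G$ that satisfies \emph{(A1)} and has $B<\epsilon$ and $\PoA>\Lambda(G)-\epsilon$.
\item[(ii)] For every $B\ge2$, there is an instance with this value of $B$, and some value of $G$, that satisfies \emph{(A1)} and has $\PoA\ge\Lambda(G)+\frac{10}3B^2-3\ln B-7$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Under (A1), Theorems \ref{thm:main} and \ref{thm:lower} show that the worst PoA over instances with a given $G$ and capacities at most $B$ tends to $\Lambda(G)$ as $B\to0$. They also show that the supremum of $\PoA-\Lambda(G)$ for a given $B$ is $\frac{10}3B^2+O(\ln B)$ as $B\to\infty$. In particular, any bound $c_0+c_1B^2+c_2G$ valid under (A1) has $c_0\ge\frac52$ and $c_2\ge\frac54$. If $c_0=\frac52$ then $c_2\ge\frac{15}{11}$, and if $c_2=\frac54$ then $c_1\ge\frac{10}3$.

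\section{Price of Anarchy under a Uniform Cost Floor}\label{sec:floor}

Assumption (A2) limits how much an EV can earn when it is the only one trading at its station. This changes the order of growth of the PoA in the ground load.

\begin{theorem}\label{thm:floor}
For linear latency and quadratic pricing, assume \emph{(A2)}. Then
\[
\PoA\le\tfrac92+7B^2+3\max\{1,2B\}\sqrt G.
\]
Conversely, for all $B>0$ and $G_0\ge0$, there is an instance with this value of $B$ and with $G\le G_0$ that satisfies \emph{(A2)} and has $\PoA\ge\frac25\max\{1,B^2,\sqrt{G_0},B\sqrt{G_0}\}$.
\end{theorem}

\begin{proof}
Taking $y_i=l_i^*$ in \eqref{eq:dev} and using \eqref{eq:social} for $\ba^*$, we get
\begin{equation}\label{eq:f1}
\NE\le\OPT+\sum_e\alpha_en_e^*(n_e+1-n_e^*)+2\ip{L-L^*}{L^*}+2nB^2.
\end{equation}
Consider the profile in which EV $i$ plays $\ba_i$ and every other EV $k$ plays $(P_k^*,q_k^*,0)$. By (A2) the cost of $i$ in it is positive. Summing over $i$ gives
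\[
0\le\sum_en_ec_e(n_e^*+1)+R+\sum_il_i^2-2\ip gL.
\]
Comparing this with \eqref{eq:social} for $\ba$, we obtain
\begin{equation}\label{eq:f2}
\NE\ge\sum_e\alpha_en_e(n_e-n_e^*-1)+2\|L\|^2-2nB^2.
\end{equation}
If $i$ plays $\ba_i^*$ against the same actions of the others, (A2) gives $n\le T^*+R^*+\sum_i(l_i^*)^2-2\ip g{L^*}$. Hence
\begin{equation}\label{eq:f3}
2\|L^*\|^2\le\OPT-n+2nB^2.
\end{equation}
For nonnegative integers $x,z$ we have
\[
3z(x+1-z)-x(x-z-1)=z^2+5z-(x-2z)(x-2z-1)\le6z^2.
\]
Also $3\ip{L-L^*}{L^*}-\|L\|^2=-\|L-\frac32L^*\|^2-\frac34\|L^*\|^2\le0$. Therefore $\frac32$ times \eqref{eq:f1} minus $\frac12$ times \eqref{eq:f2} gives $\NE\le\frac32\OPT+3T^*+4nB^2$. Since $T^*\le\OPT+nB^2+2\ip g{L^*}$ by \eqref{eq:social},
\[
\NE\le\tfrac92\OPT+7nB^2+6\|g\|\,\|L^*\|.
\]
Let $\omega:=\OPT/n\ge1$ and $M:=\max\{\frac12,B\}$. By \eqref{eq:f3},
\[
\|L^*\|^2/n\le B^2+\tfrac12(\omega-1)\le M^2(2\omega-1)\le M^2\omega^2.
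\]
Thus $\|g\|\,\|L^*\|\le M\sqrt G\,\OPT$, and the upper bound follows. The lower bound is proved in Appendix \ref{app:floor}.
\end{proof}

\section{Large Number of EVs on a Fixed Network}\label{sec:large}

The preceding bounds hold uniformly over all networks and never fall below $\frac52$. If the network is fixed and more EVs join, inequality \eqref{eq:dev} shows that the equilibria become optimal. This parallels the results of \cite{CCMS,WMRX} for games without energy terms, and it needs neither (A1) nor (A2) as a hypothesis.

\begin{theorem}\label{thm:large}
For linear latency and quadratic pricing, let $S:=\sum_j\sigma_j$ and $D:=\sum_e(2\alpha_e+\beta_e)+\max_i\ln(\bar b_i/\underline b_i)$. If $n>S(B^2+G/2)$, then
\[
\PoA\le1+\frac{D+4B^2+G/2}{n/S-B^2-G/2}.
\]
In particular, if $S$, $D$, $B$ and $G$ stay bounded, then $\PoA=1+O(1/n)$.
\end{theorem}

\begin{proof}
Take $y_i=l_i^*$ in \eqref{eq:dev}, multiply by $2$, and subtract the expressions \eqref{eq:social} for $\NE$ and $\OPT$. This gives
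\begin{align*}
\NE-\OPT\le{}&\sum_e\big[2\alpha_en_e^*+\beta_e(n_e^*-n_e)-\alpha_e(n_e-n_e^*)^2\big]+R^*-R\\
&+\sum_i\big(3(l_i^*)^2+l_i^2\big)+2\ip g{L-L^*}-2\|L-L^*\|^2.
\end{align*}
Since $2\ip gx-2\|x\|^2\le\frac12\|g\|^2$ for every vector $x$, the right side is at most $n(D+4B^2+G/2)$. By the Cauchy--Schwarz inequality, $T^*\ge\sum_j|\mathcal Q_j^*|^2/\sigma_j\ge n^2/S$. Hence \eqref{eq:social} gives $\OPT\ge n(n/S-B^2-G/2)$, and the claim follows.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have studied the PoA of the EV routing game of \cite{ESMP} with linear latency and quadratic pricing. When the optimal cost is at least one unit per EV, the worst case for small batteries is exactly $\Lambda(G)$, and the largest possible excess over $\Lambda(G)$ is $(\frac{10}3+o(1))B^2$ for large batteries. When every EV pays at least one unit in every profile, the worst case has order $1+B^2+(1+B)\sqrt G$.

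\medskip\noindent{\bf Discussion and Future Directions:} Several questions remain open.
\begin{itemize}
\item We have not determined the exact worst case at each pair $(B,G)$. The instances of Theorem \ref{thm:lower}(ii) have $G$ much larger than $B^2$, and a smaller coefficient of $B^2$ may be valid when $G$ is small.
\item The two bounds of Theorem \ref{thm:floor} match only up to a constant factor.
\item Our lower bounds give each EV its own origin and destination. Networks with a single origin--destination pair may have a smaller PoA.
\end{itemize}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:eq}
Let $\ba$ be a NE. Then:
\begin{itemize}
\item[(i)] $2\ip{L-g}{L}\le n$.
\item[(ii)] For every EV $i$ and every action $(P,q,y)$ of $i$,
\[
C_i(\ba)\le\sum_{e\in P\cup\{q\}}c_e(n_e+1)+y^2-2h_qy+r_i(y).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The derivative of \eqref{eq:cost} with respect to the load of $i$ is $-2h_{q_i}+r_i'(l_i)$. Since $l_i$ is optimal in $I_i$,
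\begin{equation}\label{eq:foc}
\big(-2h_{q_i}+r_i'(l_i)\big)(y-l_i)\ge0\qquad\text{for all }y\in I_i.
\end{equation}
With $y=0$ this reads $-2h_{q_i}l_i\le l_i/(b_i+l_i)\le1$. Summing over $i$ proves (i).

If $q\ne q_i$, the right side of (ii) bounds the cost of deviating to $(P,q,y)$, so (ii) holds. If $q=q_i$, the deviation to $(P,q,l_i)$ gives
\[
C_i(\ba)\le\sum_{e\in P\cup\{q\}}c_e(n_e+1)-l_i^2-2h_ql_i+r_i(l_i).
\]
By \eqref{eq:foc} and the convexity of $r_i$, we have $-2h_ql_i+r_i(l_i)\le-2h_qy+r_i(y)$. Since $-l_i^2\le y^2$, (ii) follows.
\end{proof}

The next lemma lets us design the stations first and build the roads afterwards. The \emph{local cost} of an EV is its cost \eqref{eq:cost} without the road delay. It is convex in the EV's own load.

\begin{definition}
A \emph{station system} consists of stations and EVs, together with two distinct stations $q_i,q_i^*$, two loads $l_i,l_i^*\in I_i$, and a number $d_i$ for each EV $i$. We require that, when every other EV $k$ uses $(q_k,l_k)$:
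\begin{itemize}
\item[(a)] the load $l_i$ minimizes the local cost of $i$ at $q_i$;
\item[(b)] the local cost of $i$ at $q_i^*$ is at least $d_i$ for every load in $I_i$.
\end{itemize}
Let $v_i$ and $v_i^*$ be the local costs of $i$ when all EVs use their unstarred and starred choices, respectively. We write $\avg$ for the average over the EVs.
\end{definition}

In this definition and below, the starred choices need not be optimal.

\begin{lemma}\label{lem:net}
Consider a station system.
\begin{itemize}
\item[(i)] For any numbers $\tau_i\ge|d_i-v_i|$, there is an instance of the game on four copies of the system, hence with the same $B$ and $G$, that has the following properties. A copy of EV $i$ can use only its own copies of $q_i$ and $q_i^*$, and its road delay is always at least $\tau_i$. The unstarred choices form a NE in which it pays $\frac12(5\tau_i+3d_i-v_i)$. Under the starred choices it pays $\tau_i+v_i^*$.
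\item[(ii)] If $\avg|d_i-v_i|\le1-\avg v_i^*$, there is an instance with the same $B$ and $G$ that satisfies \emph{(A1)} and has
\[
\PoA\ge\tfrac52+\tfrac12\avg(3d_i-v_i-5v_i^*).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) As in \cite{CK}, we combine roads that carry one EV at equilibrium with roads that carry two. Index the four copies by $(c,c')\in\{1,2\}^2$. Place each station on a separate road of zero latency, and give each EV its own origin and destination.

Fix an EV $i$ of the system, and let $\alpha,\gamma\ge0$ solve $\alpha+\gamma=\tau_i$ and $\gamma-\alpha=d_i-v_i$. Create two new disjoint directed paths $X_i^1,X_i^2$. Each has vertices $0,1,2,3,4$ and consecutive latencies $\alpha x,\gamma x,\gamma x,\alpha x$. Assign two segments to each copy of $i$:
\begin{center}
\begin{tabular}{ccc}
copy&long segment, on $X_i^c$&short segment, on $X_i^{3-c}$\\\hline
$(c,1)$&from $0$ to $3$&from $0$ to $2$\\
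$(c,2)$&from $1$ to $4$&from $2$ to $4$
\end{tabular}
\end{center}
For each copy of $i$, add roads of zero latency from its origin to the first vertex of each of its segments. Add two \emph{exit} roads of zero latency, one from the end of its long segment to the road of its copy of $q_i$, and one from the end of its short segment to the road of its copy of $q_i^*$. Finally, join the ends of these two station roads to its destination by roads of zero latency.

Station roads lead only to destinations, and the eight exits of $X_i^1\cup X_i^2$ lead to eight different stations. A copy of $i$ can therefore reach its destination only through one of its own two exits. Its origin has just one road into each of $X_i^1$ and $X_i^2$. So it has exactly two routes, the long one through $q_i$ and the short one through $q_i^*$. Both have delay at least $\alpha+\gamma=\tau_i$.

If all EVs take their short routes, each road of $X_i^1\cup X_i^2$ carries one EV, and the delay is $\tau_i$. If all take their long routes, the four roads of each path carry $1,2,2,1$ EVs, and a copy of $i$ pays $\alpha+4\gamma+v_i=\frac12(5\tau_i+3d_i-v_i)$. By (a), it cannot gain by changing only its load. By (b), switching routes costs at least $2\alpha+3\gamma+d_i=\alpha+4\gamma+v_i$. Hence this profile is a NE.

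(ii) Choose $\tau_i\ge|d_i-v_i|$ with $\avg\tau_i=1-\avg v_i^*$, and apply (i). The starred profile has average cost $1$, so the optimal average cost is at most $1$. The NE has average cost $\frac52+\frac12\avg(3d_i-v_i-5v_i^*)$. Now add the same nonnegative constant to the latency of every road leaving an origin, chosen so that the optimal average cost becomes exactly $1$. This preserves the NE and does not decrease its cost.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\noindent{\bf Part (i).} For $G=0$, take one EV with a full battery of capacity less than $\epsilon$, and two stations with zero ground load and rate $\sigma$. Let $l_1=l_1^*=0$ and $d_1=v_1=v_1^*=1/\sigma$. For large $\sigma$, Lemma \ref{lem:net}(ii) gives $\PoA\ge\frac52-\frac3{2\sigma}>\Lambda(0)-\epsilon$.

Now let $s=\sqrt G>0$, so that $\lambda_0>s$. Fix $\lambda\in(s,\lambda_0)$ with $\frac52+\Psi(s,\lambda)>\Lambda(G)-\epsilon$, and set
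\[
p:=2\lambda(\lambda-s)\in(0,1),\qquad\mu:=\tfrac1{10}(3\lambda+2s)\le\tfrac7{11}s.
\]
For a large integer $k$, let $u:=\lambda/\sqrt k$. Take $2k$ EVs with $\underline b_i=b_i=u/k$ and $\bar b_i=u+u/k$. Then $I_i=[0,u]$, $r_i(u)=0$, and $B\to0$ as $k\to\infty$. Let $l_i=l_i^*=u$ for all $i$. All stations have rate $k^2$, so all waiting times are $o(1)$.

There are two main stations with ground load $s\sqrt k$, and each is the station $q_i$ of $k$ EVs. At each main station, $\lfloor k\mu/\lambda\rfloor$ of these EVs are \emph{movers}, whose station $q_i^*$ is the other main station. Every remaining EV has as $q_i^*$ a private station with zero ground load. The sum of the squared ground loads is $2ks^2$, so the system has the prescribed $G$.

Under the unstarred choices, a main station has $2(L_j-g_j)u=p$. The derivative of an EV's local cost at load $u$ is $\frac1u(p-\frac k{k+1})$ at its own station, and $\frac1u(2u^2+p-\frac k{k+1})$ after a move to the other main station. Both are negative for large $k$, so load $u$ is optimal in both cases. Thus (a) holds, and (b) holds with $d_i=p$ for movers and $d_i=0$ for the others.

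We have $v_i=p+o(1)$ for all $i$. Moreover, $v_i^*=2\lambda(\mu-s)+o(1)$ for movers, and $v_i^*=o(1)$ for the others. As $k\to\infty$,
\[
\avg d_i\to2\mu(\lambda-s),\qquad\avg v_i^*\to2\mu(\mu-s)<0,\qquad\avg|d_i-v_i|\to(1-\tfrac\mu\lambda)p<1.
\]
So Lemma \ref{lem:net}(ii) applies for large $k$, and its lower bound tends to
\[
\tfrac52+3\mu(\lambda-s)-\lambda(\lambda-s)-5\mu(\mu-s)=\tfrac52+\Psi(s,\lambda)>\Lambda(G)-\epsilon.
\]

\medskip\noindent{\bf Part (ii).} Let $u:=B-1/B$, and let $k$ be a large even integer. Take $4k$ EVs with $\underline b_i=1/B$ and $\bar b_i=B$. Half of them are \emph{buyers}, with $b_i=1/B$ and $l_i=l_i^*=u$. The others are \emph{sellers}, with $b_i=B$ and $l_i=l_i^*=-u$. At these loads the risk is $0$ for a buyer and $2\ln B$ for a seller.

There are five stations, all of rate $k^2$. Two have ground load $(k+\frac23)u$, and each is the station $q_i$ of $k$ buyers. Two have ground load $-(k+\frac23)u$, and each is the station $q_i$ of $k$ sellers. The fifth has zero ground load. Hence $G=(k+\frac23)^2u^2/k$. At each of the first four stations, half of the EVs are movers, whose $q_i^*$ is the other station with the same ground load. The remaining $k$ buyers and $k$ sellers have the fifth station as $q_i^*$, where their loads cancel.

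Under the unstarred choices, $h_j=\frac23u$ at the buyers' stations and $h_j=-\frac23u$ at the sellers' stations. The derivative of the local cost at $l_i$ is $-\frac43u-\frac1B<0$ for a buyer. For a seller it is $\frac43u-B\ge0$, because $B\ge2$. This proves (a). Since $y^2-2hy\ge-h^2$, condition (b) holds with $d_i=-\frac49u^2$ for movers and $d_i=0$ for the others.

Every energy payment under the unstarred choices is $-\frac73u^2$. Under the starred choices it is $-(k+\frac73)u^2$ for movers and $-u^2$ for the others. Therefore, as $k\to\infty$,
\[
\avg d_i=-\tfrac29u^2,\qquad\avg v_i=-\tfrac73u^2+\ln B+o(1),\qquad\avg v_i^*=-\big(\tfrac k2+\tfrac53\big)u^2+\ln B+o(1).
\]
The numbers $|d_i-v_i|$ stay bounded while $\avg v_i^*\to-\infty$. So Lemma \ref{lem:net}(ii) applies for large $k$ and gives
\[
\PoA\ge\tfrac52+\big(\tfrac54k+5\big)u^2-3\ln B-o(1).
\]
By \eqref{eq:sandwich}, $\Lambda(G)\le\frac{11}4+(\frac54k+\frac53)u^2+o(1)$. Since $u^2\ge B^2-2$,
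\[
\PoA-\Lambda(G)\ge\tfrac{10}3B^2-3\ln B-\tfrac{83}{12}-o(1),
\]
which proves the claim for large $k$.\qed

\begin{remark}
Part (i) remains true if each individual EV must pay at least one unit both at the NE and at an optimum. Use Lemma \ref{lem:net}(i) with $\tau_i=1-v_i^*$. For $G=0$ the claim is then immediate, so let $G>0$. This choice of $\tau_i$ is admissible for large $k$ because $p<1$. Every EV pays at least $2-o(1)$ at the NE and exactly $1$ in the starred profile.

It remains to see that the starred profile is optimal. It minimizes every road delay. It also minimizes the total waiting time, since the movers are split evenly and all other EVs are alone. The rest of the social cost is $\sum_i(r_i(l_i)-l_i^2)+\sum_j2L_j(L_j-g_j)$. At each main station, bound the last summand from below by its tangent at $L_j^*$, whose slope $\pi$ satisfies $\pi u\to\frac35p\in(0,1)$. Up to a constant, an EV with load $y$ then contributes $r_i(y)-y^2+\pi y$ at a main station and $r_i(y)+y^2$ at a private one. For large $k$ both expressions decrease on $[0,u]$, and at $y=u$ the second is smaller. So the starred profile minimizes this lower bound and attains it.
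\end{remark}

\subsection{Proof of the Lower Bound in Theorem \ref{thm:floor}}\label{app:floor}

We apply Lemma \ref{lem:net}(i) to two systems, both with $d_i=v_i$ and a common value $\tau_i=\tau$. The resulting instance satisfies (A2) whenever every possible energy payment is at least $1-\tau$. Its PoA is then at least the ratio of the social costs of the unstarred and starred profiles.

\medskip\noindent{\bf First system.} Take three stations with zero ground load and rate $20$. Take two EVs with $\underline b_i=B/2$ and $\bar b_i=B$, and with $b_1=B/2$ and $b_2=B$. Let $q_i=i$, and let $l_i$ be the best load of $i$ when it is alone there. Let $q_1^*=q_2^*=3$ and $l_1^*=-l_2^*=B/2$. Conditions (a) and (b) hold with $d_i=v_i\ge0$.

An energy payment has the form $y^2+2yy'\ge-(y')^2\ge-B^2/4$, where $y'$ is the other EV's load or $0$. So (A2) holds with $\tau=1+B^2/4$. Each EV pays at least $\frac52\tau$ at the NE, and the starred profile has average cost $1+\frac12\ln2+\frac1{10}<\frac32$. Hence $G=0$ and
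\begin{equation}\label{eq:sys1}
\PoA\ge\tfrac53+\tfrac5{12}B^2.
\end{equation}

\medskip\noindent{\bf Second system.} Let $k\ge1$ be an integer, let $\bar g:=\sqrt{kG_0}$, and let $0<u<B$ satisfy $ku\le\bar g$. Take two stations with ground load $\bar g$ and rate $8k^2$. Each is the station $q_i$ of $k$ EVs, whose $q_i^*$ is the other station, so that $G=G_0$. All EVs have $\underline b_i=b_i=B-u$, $\bar b_i=B$ and $l_i=l_i^*=u$. In particular $v_i=v_i^*$.

Condition (a) holds because $h_j=\bar g-ku\ge0$. For any fixed load in $[0,u]$, moving to the other station increases the local cost, so (b) holds with $d_i=v_i$. All loads are nonnegative, so every energy payment is at least $\min_{0\le y\le u}(y^2-2\bar gy)=u^2-2\bar gu$. Thus (A2) holds with $\tau=1+2\bar gu-u^2\ge\bar gu$. Each EV pays $\tau+v_i^*=1+2(k-1)u^2+\frac1{8k}$ in the starred profile, and $\frac32\tau$ more at the NE. Therefore
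\[
\PoA\ge\frac{\frac32\bar gu}{1+2(k-1)u^2+\frac1{8k}}.
\]
If $\sqrt{G_0}\ge B$, the choice $k=1$, $u=\frac34B$ gives $\PoA\ge B\sqrt{G_0}$. If $G_0\ge\frac12$, the choice $u=1/\sqrt{2k}$ with $k$ large gives $\PoA\ge\frac34\sqrt{G_0/2}\ge\frac12\sqrt{G_0}$.

When $\sqrt{G_0}<B$ we have $B\sqrt{G_0}\le B^2$, and when $G_0<\frac12$ we have $\sqrt{G_0}\le1$, so in these cases the corresponding term is covered by \eqref{eq:sys1}. Hence one of the above instances always has $\PoA\ge\frac25\max\{1,B^2,\sqrt{G_0},B\sqrt{G_0}\}$.\qed

\end{document}
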